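\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem (Informal)}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The bit complexity of computing and inverting thermal expectation values of quantum lattice Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to recover $L$ bits of a finite-range Hamiltonian on a $D$-dimensional cube of $n$ qubits from the thermal expectation values of its terms, at a fixed and known temperature. The question is suggested by Wodecki and Marecek [arXiv:2402.05552].
Our main tool evaluates perturbation series to order $T$ in time $\exp(\tilde O(T^{D/(D+1)}))$, whereas enumerating clusters takes time exponential in $T$.
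For $L\ge 2+\log_2 n$, we obtain the coefficients, and conversely the expectation values and the free energy, in time $n\exp(\tilde O(L^{D/(D+1)}))$ on chains at any temperature and in every dimension at high temperature. This is subpolynomial in the inverse error.
For $D\ge2$ at any temperature, time $\exp(\tilde O(n^{1-1/D}+L^{D/(D+1)}))$ suffices.
Finally, under the exponential time hypothesis, the exponent $D/(D+1)$ cannot be lowered in any dimension or at any temperature, once the range of the interactions is a sufficiently large constant.
\end{abstract}

\section{Introduction}

A local Hamiltonian is determined by the expectation values of its terms in its Gibbs state \cite{aaks}.
Learning it thus has a statistical side and a computational side.
The statistical side is by now well understood on lattices, where accuracy $\eps$ costs about $\eps^{-2}\log n$ copies at any fixed temperature \cite{hkt,can,yang}.
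On the computational side, Haah et al.\ \cite{hkt} invert a cluster expansion at high temperature, while Bakshi et al.\ \cite{blmt} and Narayanan \cite{nar} reach all temperatures through flat polynomial approximations of the exponential.
Each of these three algorithms expands a polynomial of degree $\Theta(\log(1/\eps))$ term by term, at a cost exponential in the number $L=\log_2(1/\eps)$ of bits sought.
Wodecki and Marecek \cite{wm} proposed Chebyshev expansions as a way to reduce the cost. They also drew attention to the bit complexity of the problem, and assumed that the estimates have bit complexity $\poly(n,L)$.
This leads to the question that we address: how much computation do $L$ bits require?

For classical chains, transfer matrices give time $\poly(n,L)$.
For quantum chains, Kuwahara et al.\ \cite{kaa} approximate the Gibbs state in time $n\exp(\tilde O(\sqrt{\log(n/\eps)}))$. Other algorithms with a weak dependence on $\eps$ are due to Fawzi et al.\ \cite{ffs} and, for learning, to Kim and Garc\'ia-Pintos \cite{kg}.
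In higher dimensions, cluster expansions and interpolation give a cost polynomial or quasi-polynomial in $n/\eps$ at high temperature \cite{hms,mh,hkt}. Methods based on tree decompositions \cite{tw} have a cost exponential in the treewidth.
For evolution over a fixed time, the algorithms of \cite{wa,mylz} are polynomial in $1/\eps$, with an exponent that grows with the time.
We are not aware of an earlier algorithm of cost $n\,(n/\eps)^{o(1)}$ for any of these quantum problems when $D\ge2$, or of a matching lower bound in any dimension.

We determine the exponent of $L$ in every dimension, conditionally on the exponential time hypothesis (ETH).

\begin{theorem*}
Fix the dimension $D$, the range $r$ and the inverse temperature $\beta>0$. Put $\alpha=D/(D+1)$ and let $L\ge2+\log_2n$. Consider computing $L$ bits of the coefficients from the expectation values of the terms, or $L$ bits of those values and of the free energy from the coefficients.
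\begin{itemize}
\item If $D=1$, or if $\beta$ is small, time $n\exp(\tilde O(L^{\alpha}))$ suffices.
\item If $D\ge2$ and $\beta$ is arbitrary, time $\exp(\tilde O(n^{1-1/D}+L^{\alpha}))$ suffices.
\item If $r$ is large enough and ETH holds, time $\exp(O(n^{1-\eta}+L^{\alpha-\eta}))$ does not suffice, for any $\beta>0$ and $\eta>0$.
\end{itemize}
The first and third bounds also hold, in every dimension, for a local observable evolved from a product state for any fixed time.
\end{theorem*}

The precise statements are Theorems \ref{thm:upper} and \ref{thm:lower}.
In particular, high-temperature partition functions on lattices can be approximated to inverse-polynomial relative error in deterministic time $n^{1+o(1)}$, and the square root in \cite{kaa} is optimal under ETH.
Theorem \ref{thm:ti} excludes time $\poly(L)$ even for translation-invariant chains, unless $\mathsf E=\mathsf{NE}$.
The lower bound for learning concerns the data used in \cite{aaks,hkt,kg}, namely the expectation values of the terms. It does not cover the larger marginals used in \cite{blmt,wm}.

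Several ideas are borrowed.
Choosing, for each monomial of a power of $H$, a cut that it seldom crosses is the method of Arad et al.\ \cite{aklv} for chains, also used in \cite{kaa}. We combine it with shifted grids \cite{baker} and nested dissection \cite{lt}.
Zbarsky \cite{zb} used seldom-crossed cuts to count self-avoiding walks in subexponential time.
The lower bound uses interpolation \cite{val} and the encoding of a machine in a Hamiltonian, as in \cite{gi}.
Hardness at some polynomial number of bits is to be expected from such encodings, cf.\ \cite{bfs}. The point of our reduction is that it loses only logarithmic factors against the algorithms.

\section{Polynomial Approximations of the Exponential in Subexponential Time}

The qubits occupy $V=\{1,\dots,w\}^D$, where $w\ge2$ and $n=w^D$.
The \emph{terms} $E_1,\dots,E_m$ are distinct non-identity Pauli strings whose supports have $\ell_\infty$-diameter at most $r$. Hence $m=O(n)$.
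Two terms are adjacent if their supports meet, and the resulting dual interaction graph has bounded degree.
We write $\Tr$ for the trace and $\tr$ for the trace divided by the dimension. For $\lambda\in[-1,1]^m$ let
\begin{equation}
H(\lambda)=\sum_{a=1}^m\lambda_aE_a,\qquad Z(\lambda)=\tr e^{-\beta H(\lambda)},\qquad e_a(\lambda)=\frac{\tr (E_ae^{-\beta H(\lambda)})}{Z(\lambda)}.
\end{equation}
Then $Z\ge1$ by Jensen's inequality, and $\partial_a\ln Z=-\beta e_a$.
The numbers $D$, $r$ and the rationals $\beta,t>0$ are fixed. Constants may depend on them. Throughout, $\alpha=D/(D+1)$.

\begin{definition}\label{def:problems}
Given the terms and an integer $L\ge2+\log_2n$ in unary, the following problems ask for each output to within $2^{-L}$.
\begin{itemize}
\item \textsc{Learning}: given $e(\lambda)$ for some $\lambda\in[-1,1]^m$, output $\lambda$.
\item \textsc{Expectation}: given $\lambda$, output $e(\lambda)$.
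\item \textsc{Free Energy}: given $\lambda$, output $\ln Z(\lambda)$.
\item \textsc{Evolution}: given $\lambda$, $a$ and a product state $\sigma$, output $\Tr(\sigma e^{itH}E_ae^{-itH})$.
\end{itemize}
Real inputs may be read to any precision. Time means bit operations on a random-access machine, and includes the bits read.
\end{definition}

In the last three problems the output is $\poly(n)$-Lipschitz in the input, so the input may be rounded to $O(L)$ bits.

\subsection{Analytic Properties of Gibbs States}

We first collect the known facts that are needed.
If the terms fall into two families with disjoint supports, $\ln Z$ is the sum of the contributions of the families. This gives the \emph{linked-cluster property}: the variables of every monomial in the Taylor series of $\ln Z$ at $0$ form a connected set of terms.

\begin{theorem}\label{thm:cluster}
There are $h_0,C>0$, depending only on $D$ and $r$, such that $Z(\lambda)\ne0$ and $|e_a(\lambda)|\le C$ for all complex $\lambda$ with $\beta\|\lambda\|_\infty\le h_0$.
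\end{theorem}

\begin{proof}
This is the standard cluster expansion \cite{kp,mh,hkt}, which we recall. Let $\beta\|\lambda\|_\infty\le h$.
Let $W(U)$ be the sum of the monomials of $Z$ whose set of variables is exactly $U$. It factorizes over the components of $U$, and $|W(U)|\le(e^h-1)^{|U|}$.
Let $Z_X$ be the partition function of a set $X$ of terms, and let $U^+$ consist of $U$ and its neighbours. For $a\in X$,
\[
Z_X=Z_{X\setminus a}+\sum_{a\in U\subseteq X,\ U\text{ connected}}W(U)\,Z_{X\setminus U^+}.
\]
There are $2^{O(j)}$ connected sets of size $j$ containing $a$, and each has $|U^+|=O(j)$. For small $h$, induction on $|X|$ therefore gives $|Z_X/Z_{X\setminus a}-1|\le1/2$.
Cauchy's estimate in $\lambda_a$ then bounds $e_a$, with $h_0=h/2$.
\end{proof}

\begin{theorem}[Ji and Wang \cite{jw}]\label{thm:convex}
There is $\kappa=\kappa(D,r,\beta)>0$ such that $\nabla^2\ln Z(\lambda)\succeq\kappa I$ for all $\lambda\in[-1,1]^m$. In particular, $e$ is injective on $[-1,1]^m$.
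\end{theorem}

\begin{proof}
See \cite[Theorem 1.1]{jw}.
\end{proof}

\begin{theorem}\label{thm:chain}
For $D=1$ and every $\beta$, there are $C,c>0$ such that $|\partial_be_a(\lambda)|\le Ce^{-cd}$ on $[-1,1]^m$, where $d$ is the distance between the supports of $E_a$ and $E_b$.
\end{theorem}

\begin{proof}
Bergamaschi and Chen \cite{bc} prove exponential clustering at every fixed temperature, uniformly over finite-range chains with bounded couplings. We only need the following weak form. Operators of norm one on intervals $I,I'$ at distance $d$ have covariance at most $e^{O(|I|+|I'|)-\Omega(d)}$.
By quantum belief propagation \cite{has,aaks},
\[
\partial_be_a=-\beta\int f_\beta(s)\operatorname{Re}\operatorname{Cov}\big(E_a,e^{isH}E_be^{-isH}\big)\,ds,
\]
where $f_\beta$ is a probability density with exponential tails.
As in \cite{kg}, split the integral at $|s|=c'd$, for a small constant $c'$. Larger times have exponentially small weight. At smaller times, the Lieb--Robinson bound localizes the evolved operator to an interval of length $O(1+c'd)$ with exponentially small error, and clustering applies.
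\end{proof}

\subsection{Powers of a Hamiltonian Using Shifted Grids}

A \emph{product operator} is a tensor product of $2\times2$ matrices.
The next theorem trades the size of a block, which is treated as a dense matrix, against the number of factors of $H$ that cross between blocks.

\begin{theorem}\label{thm:powers}
Let $T\ge2$. Let $H=\sum_a\lambda_aE_a$ have range $r$ and act on $T^{O(1)}$ sites of $\mathbb Z^D$, and let $B_0,B_1$ be product operators. Suppose that all coefficients and entries are complex rationals of $T^{O(1)}$ bits. Then the numbers
\[
\tr(B_0H^jB_1H^l),\qquad j+l\le T,
\]
can be computed exactly in time $\exp(O(T^\alpha\log T))$.
\end{theorem}

\begin{proof}
Put $b=\lceil T^{1/(D+1)}\rceil$ and $k=\lfloor DT/b\rfloor$.
For a shift $s\in\{0,\dots,b-1\}$, the hyperplanes $x_i=pr-\frac12$ with $p\equiv s\pmod b$ divide $\mathbb Z^D$ into cubes of side $rb$.
Say that $s$ \emph{cuts} a term if its support does not lie in one of these cubes. In each direction, a support crosses at most one hyperplane $x_i=pr-\frac12$ with $p\in\mathbb Z$. Hence every term is cut by at most $D$ shifts.

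Introduce variables $u_0,\dots,u_{b-1}$ and set
\[
H_u=\sum_a\lambda_aE_a\prod_{s\text{ cuts }a}u_s,\qquad P(u)=\tr(B_0H_u^jB_1H_u^l).
\]
The polynomial $P$ has degree at most $T$ in each variable and total degree at most $DT$. So in each of its monomials, some variable has exponent at most $k$.
It is therefore enough to compute $P$ modulo $u_s^{k+1}$ for every $s$. Together these remainders list all coefficients of $P$, and we output $P(1,\dots,1)$.

Fix $s$. Let $H_0=\sum_KH_K$ be the part of $H_u$ that is not cut by $s$, where $H_K$ acts in the cube $K$.
Modulo $u_s^{k+1}$, only products with at most $k$ cut terms remain. Choose the positions and the identities of these terms, in one of $T^{O(k)}$ ways. Each choice contributes a known monomial times
\begin{equation}\label{eq:word}
\tr\big(O_0H_0^{j_0}O_1H_0^{j_1}\cdots O_pH_0^{j_p}\big),\qquad p\le k+1,
\end{equation}
where each $O_i$ is $B_0$, $B_1$ or a cut term.
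All $O_i$ are product operators, so $O_i=\bigotimes_KO_{i,K}$. Thus \eqref{eq:word} equals $j_0!\cdots j_p!$ times the coefficient of $z_0^{j_0}\cdots z_p^{j_p}$ in
\[
\tr\prod_{i=0}^pO_ie^{z_iH_0}=\prod_K\tr_K\prod_{i=0}^pO_{i,K}\,e^{z_iH_K}.
\]
Evaluate the right-hand side, discarding all monomials of total degree greater than $T$ in $z$.
This takes $T^{O(1)}$ operations on matrices of dimension at most $2^{(rb)^D}$, whose entries are polynomials in $u$ and $z$ with at most $(T+1)^{b+k+2}$ coefficients.
After denominators are cleared, all numbers have $T^{O(1)}$ bits.
The total time is $\exp(O(b^D+(b+k)\log T))$, and $b$, $b^D$ and $k$ are all $O(T^\alpha)$.
\end{proof}

The theorem applies directly to the commutator polynomials in the constraints of \cite{blmt,wm}. Write $[H,A]_j$ for the $j$-fold nested commutator, and $p(H|A)=\sum_jp_j[H,A]_j$.

\begin{corollary}\label{cor:comm}
Let $A,B$ be Pauli strings of bounded weight, let $\sigma$ be a tensor product of matrices of trace one, and let $p$ have degree at most $T$. If all data have $T^{O(1)}$ bits, then $\Tr(B\,p(H|A)\,\sigma)$ can be computed exactly in time $\exp(O(T^\alpha\log T))$ from the data within distance $rT$ of $A$ and $B$.
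\end{corollary}

\begin{proof}
Only those $O(T^D)$ sites matter. Restrict $H$ to them, and apply Theorem \ref{thm:powers} to $[H,A]_j=\sum_l(-1)^l\binom jlH^{j-l}AH^l$.
\end{proof}

At any fixed temperature, the flat approximations of \cite{blmt,nar} have degree $O(\log(1/\eps))$. On a lattice, they can therefore be evaluated against a product operator in time $\eps^{-o(1)}$.

\subsection{Thermal Traces at Any Temperature Using Nested Dissection}

At an arbitrary temperature, $O(n+L)$ terms of the exponential series suffice. Theorem \ref{thm:powers} then gives time $\exp(\tilde O((n+L)^\alpha))$.
To reduce the dependence on $n$ to that of a classical transfer matrix, we limit the degree locally.

\begin{theorem}\label{thm:dissection}
Let $D\ge2$, let $\beta$ be arbitrary and let $L\ge2+\log_2n$. For every Pauli string $O$, the number $\tr(Oe^{-\beta H})$ can be computed to within $2^{-L}Z$ in time
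\[
\exp\big(O\big((w^{D-1}+L^\alpha)\log^3(wL)\big)\big).
\]
\end{theorem}

\begin{proof}
\emph{Truncation.}
Divide $V$ into \emph{tiles} by a grid of side $\ell=\lceil L^{1/D}\rceil$, and assign each term to one tile that meets its support. The sum $H_c$ of the summands $\lambda_aE_a$ assigned to a tile $c$ satisfies $\|\beta H_c\|\le C_1L$.
The exponential series is a sum over words in the letters $\lambda_aE_a$. Call a word \emph{admissible} if it has at most $T=\lceil(5C_1+3)L\rceil$ letters from each tile.

We bound the other words by inclusion--exclusion, as is done for chains in \cite{kg}.
For a set $X$ of tiles, multiply $H_c$ by a variable $v_c$ for each $c\in X$.
The Lie--Trotter formula and H\"older's inequality give $\|e^{Y+Y'}\|_1\le e^{\|Y'\|}\Tr e^Y$ for Hermitian $Y$. Hence the modified trace has modulus at most $e^{3C_1L|X|}Z$ when all $|v_c|=2$.
By Cauchy's estimate, the sum over the words that exceed the limit in every tile of $X$ has modulus at most $(e^{3C_1L}2^{-T})^{|X|}Z\le2^{-3L|X|}Z$.
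Discarding all inadmissible words thus changes the trace by at most
\[
\big((1+2^{-3L})^n-1\big)Z\le2^{-L-1}Z.
\]
We compute the sum over admissible words exactly, with $\lambda$ rounded to $O(L)$ bits.

\emph{Subproblems.}
Let $B\subseteq V$ be a box. A letter is \emph{internal} to $B$ if its support lies in $B$. A \emph{boundary tile} of $B$ is a tile containing a site within distance $r$ of both $B$ and $\mathbb Z^D\setminus B$.
The \emph{profile} of a word of internal letters records how many of its letters cross each hyperplane $x_i=p+\frac12$, and how many belong to each boundary tile.
Admissible words have length $O(n+L)$, and a profile has $O(w+w^{D-1})=O(w^{D-1})$ entries. So there are $(wL)^{O(w^{D-1})}$ profiles.

For a list $\mathbf O=(O_0,\dots,O_p)$ of Pauli strings, lengths $\mathbf j=(j_0,\dots,j_p)$ and a profile $\pi$, define
\[
F_B(\mathbf O,\mathbf j,\pi)=\sum\tr_B\big(O_{0,B}W_0\,O_{1,B}W_1\cdots O_{p,B}W_p\big).
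\]
Here $O_{i,B}$ is the tensor factor of $O_i$ on $B$. The sum is over words $W_i$ of $j_i$ internal letters whose concatenation is admissible and has profile $\pi$.
The quantity we want is $\sum_{j,\pi}(-\beta)^jF_V((O),(j),\pi)/j!$.

\emph{Recursion.}
Put $b=\lceil L^{1/(D+1)}\rceil+2$, and suppose that the longest side of $B$ has length $s>b$.
An admissible word of internal letters has at most $T(s/\ell+2)^D=O(s^D+L)$ letters, and each letter crosses at most $r$ parallel hyperplanes.
At least $s/3$ hyperplanes divide the longest side into two parts of length at least $s/4$. One of them is therefore crossed by $O(s^{D-1}+L/s)\le k$ letters, where $k=O(w^{D-1}+L^\alpha)$.
Choose the first such hyperplane. The choice depends only on $\pi$, and if there is none then $F_B=0$. Let $B'$ and $B''$ be the two resulting boxes.

Enumerate the crossing letters and their places in the list $\mathbf O$, which gives a longer list $\mathbf O'$.
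After the $i$th entry of $\mathbf O'$ comes a shuffle of $j_i'$ letters internal to $B'$ with $j_i''$ letters internal to $B''$. These two kinds of letters commute, and the trace factorizes. Hence
\begin{equation}\label{eq:rec}
F_B(\mathbf O,\mathbf j,\pi)=\sum\Big(\prod_{a\text{ crossing}}\lambda_a\Big)\prod_i\binom{j_i'+j_i''}{j_i'}\,F_{B'}(\mathbf O',\mathbf j',\pi')\,F_{B''}(\mathbf O',\mathbf j'',\pi'').
\end{equation}
The sum runs over the insertions and over $\mathbf j',\mathbf j'',\pi',\pi''$ such that the combined words have lengths $\mathbf j$, are admissible and have profile $\pi$.

These conditions can be read off from the summation indices. Indeed, suppose that a tile has a letter internal to $B'$. If it also has a letter not internal to $B'$, or if it is a boundary tile of $B$, then it is a boundary tile of $B'$, and $\pi'$ records its count. Otherwise its limit is already enforced in $F_{B'}$. The same holds for $B''$.

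\emph{Cost.}
The recursion has depth $O(\log w)$, so all lists have length $O(k\log w)$. Each instance of \eqref{eq:rec} has $(wL)^{O(k\log w)}$ summands, and there are $\exp(O(k\log^3(wL)))$ calls in total.
When all sides of $B$ are at most $b$, compute $F_B$ by multiplying matrices of dimension at most $2^{b^D}$. Their entries are polynomials with one counting variable for each of the $O(b)$ hyperplanes and $O(1)$ tiles that meet $B$. This costs $\exp(O(L^\alpha\log(wL)))$.
All numbers have $\poly(n,L)$ bits.
\end{proof}

\subsection{Convex Optimization Problem Formulation}

As in \cite{aaks}, the unknown $\lambda$ is the solution of
\begin{equation}\label{eq:opt}
\min_{\theta\in[-1,1]^m}\ \ln Z(\theta)+\beta\sum_a\theta_ae_a(\lambda),
\end{equation}
and the gradient of the objective is $\beta(e(\lambda)-e(\theta))$. The preceding algorithms supply this gradient, which gives the first main result.

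\begin{theorem}\label{thm:upper}
There are deterministic algorithms with the following running times.
\begin{enumerate}
\item If $D=1$ or $\beta\le h_0/2$, then \textsc{Learning}, \textsc{Expectation} and \textsc{Free Energy} take time $n\exp(O(L^\alpha\log L))$.
\item If $D\ge2$ and $\beta$ is arbitrary, they take time $\exp(O((w^{D-1}+L^\alpha)\log^3(wL)))$.
\item For all $D$ and $t$, \textsc{Evolution} takes time $n\exp(O(L^\alpha\log L))$. So does \textsc{Free Energy}, for every $\beta$, on inputs such that $Z(z\lambda)\ne0$ for all $z$ in a fixed complex neighbourhood of $[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $L$ by a constant multiple does not change the bounds, and absorbs any factor $\poly(n)$ in the error. We use this freely.

\emph{High temperature.}
By Theorem \ref{thm:cluster}, the function $z\mapsto e_a(z\lambda)$ is holomorphic and bounded on $|z|\le2$. Its Taylor polynomial of degree $T=O(L)$ therefore approximates it well enough on $[0,1]$.
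By the linked-cluster property, this polynomial is unchanged if we keep only the terms within graph distance $T$ of $a$. They act on $O(T^D)$ sites.
Theorem \ref{thm:powers} gives $\tr(E_aH^j)$ and $\tr H^j$ for this smaller system, and a division of power series gives the polynomial.
The free energy follows from
\begin{equation}\label{eq:integrate}
\ln Z(z\lambda)=-\beta\sum_a\lambda_a\int_0^ze_a(y\lambda)\,dy.
\end{equation}

\emph{Chains.}
By Theorem \ref{thm:chain}, deleting the terms outside a window of $O(L)$ sites around $E_a$ changes $e_a$ by at most $2^{-3L}$.
In the window, $\|\beta H\|=O(L)$ and $Z\ge1$. Hence $O(L)$ terms of the exponential series suffice, and Theorem \ref{thm:powers} evaluates them.
For the free energy, switch on the couplings one at a time. The increment of $\ln Z$ due to $\lambda_a$ is an integral of $-\beta e_a$. It thus agrees to within $\beta2^{-3L}$ with the corresponding increment in the window, which we can compute.

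\emph{Any temperature.}
For $D\ge2$, apply Theorem \ref{thm:dissection} with $O=I$ and with $O=E_a$.

\emph{Learning.}
The Hessian of the objective in \eqref{eq:opt} lies between $\kappa I$ and $\Lambda I$. One can always take $\Lambda=\beta^2m$, because its diagonal entries are at most $\beta^2$.
In case 1 its absolute row sums are bounded, so $\Lambda=O(1)$. For chains this follows from Theorem \ref{thm:chain}. At high temperature it follows from Theorem \ref{thm:cluster} and Cauchy's estimate for $z\mapsto e_a(\theta+zv)$ with $\|v\|_\infty\le1$.

A gradient step of size $1/\Lambda$, followed by projection onto $[-1,1]^m$, multiplies the Euclidean distance to $\lambda$ by at most $1-\kappa/\Lambda$.
Errors of size $\zeta$ per coordinate and step accumulate to at most $\zeta\sqrt m\,\Lambda/\kappa$.
So $O(\Lambda L)$ steps, each using \textsc{Expectation} with $O(L)$ bits, solve \textsc{Learning}. This proves 1 and 2.

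\emph{Analytic continuation.}
For 3 we continue the series as in \cite{bar,hms,wa}.
Since $\|[H,E_a]_j\|\le C^jj!$ and real-time evolution is unitary, the function $f(z)=\Tr(\sigma e^{iztH}E_ae^{-iztH})$ is bounded on a strip of constant width around the real axis.
For every neighbourhood of $[0,1]$ there is a polynomial $\phi$, with $\phi(0)=0$ and $\phi(1)=1$, that maps a disc $|y|\le R$ with $R>1$ into it \cite[Lemma 2.2.3]{bar}. Its coefficients may be taken rational.

Let $g(y)$ be $f(\phi(y))$ or $\ln Z(\phi(y)\lambda)$, according to the problem. Then $g$ is holomorphic on the disc, $\operatorname{Re}g\le O(n)$ and $|g(0)|\le1$.
By Carath\'eodory's inequality, its $j$th coefficient is $O(nR^{-j})$, so $O(L)$ coefficients determine $g(1)$ well enough.
They follow from equally many coefficients of $f$ or of $\ln Z(z\lambda)$. The former are given by Corollary \ref{cor:comm}. The latter are given by the computation leading to \eqref{eq:integrate}, which is valid for formal power series at every $\beta$.
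\end{proof}

\subsection{The Bit Complexity of the Learning Problem from Below}

We now show that the exponent $\alpha$ is forced.
Values of $O(J\log J)$ bits reveal the exact Taylor coefficients of order $J$, and those coefficients count computations of about $J$ steps on a $D$-dimensional tape. Such a computation has time to check a formula of size about $J^\alpha$.

\begin{theorem}\label{thm:derivatives}
Let $J\ge2$. Let $g$ be holomorphic near the disc $|z|\le J^{-2}$ and bounded by $2^J$ on it, and let $g(0),g'(0),\dots,g^{(J)}(0)$ be integers. These integers can be computed in time $\poly(J)$ from $O(J\log J)$ bits of the values of $g$ at $2J$ explicit rational points of $(0,J^{-2})$.
\end{theorem}

\begin{proof}
Put $\delta=J^{-5}/128$, and let $p$ interpolate $g$ at the points $l\delta/(2J)$ for $1\le l\le2J$.
Hermite's remainder formula on the circle of radius $J^{-2}$ gives $|g-p|\le2^{J+1}(4\delta J^2)^{2J}$ on $|z|\le\delta$. Hence, for $j\le J$,
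\[
|g^{(j)}(0)-p^{(j)}(0)|\le(J/\delta)^J\,2^{J+1}(4\delta J^2)^{2J}=2\,(32J^5\delta)^J\le\tfrac18.
\]
On $|z|\le\delta$, the moduli of the Lagrange basis polynomials sum to at most $(4J)^{2J}$. So errors of size $2^{-L}$ in the values change $p^{(j)}(0)$ by at most $(J/\delta)^J(4J)^{2J}2^{-L}$.
This is at most $1/8$ for a suitable $L=O(J\log J)$, and rounding recovers the integers.
\end{proof}

Next, an algorithm for the inverse problem solves the forward problem at weak coupling.

\begin{theorem}\label{thm:inverse}
There is a constant $\rho>0$ such that \textsc{Expectation} for $\|\lambda\|_\infty\le\rho/4$ reduces, in polynomial time, to $O(L)$ instances of \textsc{Learning} with the same terms and $O(L)$ bits.
\end{theorem}

\begin{proof}
All norms are $\ell_\infty$ norms. Let $\Phi(\theta)=\theta+e(\theta)/\beta$. The terms are traceless and orthonormal, so $\Phi$ and its derivative vanish at $0$.
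By Theorem \ref{thm:cluster} and Cauchy's estimates, there is a constant $\rho\in(0,1]$ such that $\Phi$ is $\frac14$-Lipschitz on $\|\theta\|\le\rho$.

For $\|y\|\le3\rho/4$, the equation $e(\theta)=-\beta y$ reads $\theta=y+\Phi(\theta)$. It has a solution $\Theta(y)$ in that ball, and $\Theta$ is $\frac43$-Lipschitz.
Thus $-\beta y$ is a valid input to \textsc{Learning}, and by Theorem \ref{thm:convex} the answer is $\Theta(y)$.
The map
\[
y\longmapsto y+\lambda-\Theta(y)=\lambda-\Phi(\Theta(y))
\]
is $\frac13$-Lipschitz and takes values of norm at most $\rho/2$. Its fixed point is $-e(\lambda)/\beta$.
Iterate it $O(L)$ times from $0$, with $O(L)$ bits in every step.
\end{proof}

The last ingredient is the machine. It need not be reversible, because we will recover traces of non-Hermitian operators by interpolation.

\begin{theorem}\label{thm:machine}
For every $D$ there is a constant $q$ with the following property. From a 3-CNF formula with $M$ clauses one can construct, in polynomial time, a cube of $N=M\log^{O(1)}M$ cells of $q$ qubits each, operators $A,S,\cN$, a computational basis state $\psi$ and an integer $T=M^{1/\alpha}\log^{O(1)}M$ such that:
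\begin{enumerate}
\item $A$, $S$ and $\cN$ are sums of $0/1$ matrices on one cell or two neighbouring cells, with boundedly many summands at each cell. Both $A$ and $S$ are traceless, and $S$ acts on one cell.
\item $\cN$ has spectrum in $\{0,\dots,N\}$ and commutes with $A$ and $S$. Moreover, $\langle\psi|A=0$.
\item If $\Pi$ is the projection onto $\cN=1$, the number of satisfying assignments equals
\begin{equation}\label{eq:count}
\sum_{j\le T}\Tr(\Pi SA^j)=\sum_{j\le T}\langle\psi|SA^j|\psi\rangle.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a one-head Turing machine with a $D$-dimensional tape. Divide the tape into blocks of side $O(\log M)$, arranged in an array of side $O(M^{1/D})$.
Each block stores its address and has room for $O(\log M)$ bits of registers. It may also store the value of a variable, or a clause in the form of three addresses and signs.
The head can update the registers and copy them to a neighbouring block in $\log^{O(1)}M$ steps. It can therefore reach any given address in $M^{1/D}\log^{O(1)}M$ steps.
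By visiting each clause and its three variables, a fixed deterministic machine checks the assignment in $M^{1+1/D}\log^{O(1)}M$ steps. Note that $1+1/D=1/\alpha$.

We add two phases, whose rules may depend on the position. Reserve a corner cell as the origin.
From the state $\mathsf{start}$ at the origin, the head follows a path through all cells. It overwrites each cell, whatever it contains, with the data described above, and chooses the value of each variable nondeterministically.
If the subsequent check succeeds, the head erases the tape and enters the state $\mathsf{accept}$ at the origin.
No rule enters $\mathsf{start}$ or leaves $\mathsf{accept}$. Let $T$ bound the length of these runs.

A cell has basis vectors $|\gamma,p\rangle$, with $\gamma$ in the alphabet $\Gamma$ and $p\in Q\cup\{\varnothing\}$. Here $Q$ is the set of states and $\varnothing$ means that no head is present. Pad $\Gamma$ and $Q$ so that $|\Gamma|(|Q|+1)=2^q$.
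The rule ``in state $p$ at $x$, replace $\gamma$ by $\gamma'$ and move to $x'$ in state $p'$'' is represented by
\[
|\gamma',\varnothing\rangle\langle\gamma,p|_x\otimes\big(I\otimes|p'\rangle\langle\varnothing|\big)_{x'}.
\]
Let $A$ be the sum over all rules. Let $S=I\otimes|\mathsf{start}\rangle\langle\mathsf{accept}|$ at the origin, let $\cN$ count the heads, and let $\psi$ be the starting configuration with a blank tape.
Properties 1 and 2 are immediate.

A configuration with one head contributes to $\Tr(\Pi SA^j)$ only if its head is at the origin in the state $\mathsf{start}$, and an accepting run of length $j$ restores its tape. Accepting runs leave a blank tape, so this configuration is $\psi$.
Its accepting runs are in bijection with the satisfying assignments, which proves \eqref{eq:count}.
\end{proof}

We can now prove the second main result. By the sparsification lemma \cite{ipz}, ETH implies that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in deterministic time $2^{o(M)}$.

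\begin{theorem}\label{thm:lower}
For every $D\ge1$ there is $r_0$ such that the following holds for all $r\ge r_0$ and all fixed rationals $\beta,t>0$. Each problem of Definition \ref{def:problems} is $\#\mathsf P$-hard under polynomial-time Turing reductions. Under ETH, none of them has a deterministic algorithm running in time
\begin{equation}\label{eq:lower}
\exp\big(O(n^{1-\eta}+L^{\alpha-\eta})\big)
\end{equation}
for any $\eta>0$.
\end{theorem}

\begin{proof}
Take the operators of Theorem \ref{thm:machine}, for a sufficiently large $M$. Place the qubits of each cell consecutively along the first axis, and add idle qubits to fill a cube. Then $n=O(N)$.
Put $r_0=2q$, and take as terms all non-identity Pauli strings of diameter at most $r$.
Let $\cN_0=\cN-\tr\cN$ and $J=T+N+1$, and define
\[
G(v)=4^q\Big(v_1(A+A^\dagger)+iv_2(A^\dagger-A)+v_3(S+S^\dagger)+iv_4(S^\dagger-S)+v_5\cN_0\Big).
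\]
For $v\in\{0,\dots,J\}^5$ we have $G(v)=\sum_aG_aE_a$ with integers $G_a=O(J)$.

\emph{From values to moments.}
The moments $\tr G(v)^j$ are integers. So are the derivatives at $0$ of $g(z)=\ln\tr e^{-zG(v)}$, which are integer polynomials in the moments.
For $|z|\le J^{-2}$, the couplings $\lambda_a=zG_a/\beta$ are $O(1/J)$. By Theorem \ref{thm:cluster}, both $g$ and $g'=-\sum_aG_ae_a(\lambda)$ satisfy the hypotheses of Theorem \ref{thm:derivatives}.
An algorithm for \textsc{Free Energy} evaluates $g$. An algorithm for \textsc{Expectation} evaluates $g'$, and by Theorem \ref{thm:inverse} so does one for \textsc{Learning}.
In each case, polynomially many calls with $L=O(J\log J)$ give the derivatives of $g$ up to order $J$. Hence they give the exact moments $\tr G(v)^j$ for all $j\le J$ and all $v\in\{0,\dots,J\}^5$.

\emph{From moments to the count.}
Each moment is a polynomial in $v$ of degree at most $J$, so we can interpolate it and substitute complex values. This gives the polynomials $\tr(xA+yS+\mu\cN_0)^j$ for $j\le J$.
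Since $\cN_0$ commutes with $A$ and $S$, and the trace is cyclic, the coefficient of $yx^l\mu^k$ is
\[
\frac{(l+k+1)!}{l!\,k!}\,\tr(SA^l\cN_0^k).
\]
We thus know these traces for all $l\le T$ and $k\le N$. The projection $\Pi$ is an explicit polynomial of degree $N$ in $\cN_0$, so we obtain the count \eqref{eq:count}.

\emph{Evolution.}
Apply Theorem \ref{thm:derivatives} to $\langle\psi|e^{izG(v)}E_ae^{-izG(v)}|\psi\rangle$, using the couplings $zG_b/t$.
This function is $O(1)$ on the disc, since $\|G(v)\|=O(J^2)$, and its derivatives $i^j\langle\psi|[G(v),E_a]_j|\psi\rangle$ are integers.
Interpolation in $v$ and linearity in $E_a$ give $\langle\psi|[A,S]_j|\psi\rangle$. Because $\langle\psi|A=0$, this equals $(-1)^j\langle\psi|SA^j|\psi\rangle$, and \eqref{eq:count} again gives the count.

All four reductions run in polynomial time, which proves $\#\mathsf P$-hardness.
Their instances have $n=M\log^{O(1)}M$ and $L=M^{1/\alpha}\log^{O(1)}M$. An algorithm running in time \eqref{eq:lower} would therefore decide satisfiability in time $2^{o(M)}$.
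\end{proof}

The formula above is stored in position-dependent couplings. Polynomial bit complexity is out of reach without them as well.

\begin{theorem}\label{thm:ti}
Fix a rational $\beta>0$. Suppose that for every fixed $q$ there is a polynomial-time algorithm for the following task. Given $L$ in unary and a Hermitian operator $h$ on two cells of $q$ qubits, with complex rational entries and $\|h\|\le1$, compute
\[
\lim_{N\to\infty}\frac1N\ln\tr\exp\Big(-\beta\sum_{x=1}^{N-1}h_{x,x+1}\Big)
\]
to within $2^{-L}$. Then $\mathsf E=\mathsf{NE}$.
\end{theorem}

\begin{proof}
By \cite{book}, it suffices to decide every unary language in $\mathsf{NP}$ in polynomial time.
For such a language, take a nondeterministic one-tape machine that guesses $k$ and a witness for $1^k$, checks the witness, and on success enters $\mathsf{accept}$ at its starting cell.
By keeping end markers, it treats each cell as blank at the first visit, so its runs do not depend on the initial tape.
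By making the check oblivious and padding, we arrange that all accepting runs that guess $k$ have the same length $\tau(k)$. Here $\tau$ is strictly increasing, polynomially bounded and computable in time $\poly(k)$.

Define $A$, $\cN$ and $G(v)$ as before, now with position-independent rules. Let $S$ be the sum over all cells of $I\otimes|\mathsf{start}\rangle\langle\mathsf{accept}|$. Put $j=\tau(k)$ and $J=3j+3$, for a sufficiently large $k$.
By Theorem \ref{thm:cluster} and Vitali's theorem, $\lim_NN^{-1}\ln\tr e^{-zG(v)}$ is holomorphic and bounded near $|z|\le J^{-2}$.
Its derivatives at $0$ are integers. Indeed, by the linked-cluster property, each derivative for the finite chain is an integer-valued affine function of $N$ for large $N$, and the limit is its slope.
As in the preceding proof, we obtain in time $\poly(k)$ all Taylor coefficients of order at most $J$ of
\[
\Psi(x,y,\mu)=\lim_NN^{-1}\ln\tr e^{xA+yS+\mu\cN_0}.
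\]

The normalized operator $e^{\mu\cN_0}$ is a product state $\langle\cdot\rangle_p$, in which each cell holds a head with probability $p(\mu)=|Q|e^\mu/(1+|Q|e^\mu)$.
The moment $\langle(xA+yS)^l\rangle_p$ has degree at most $2l$ in $p$. Hence the coefficient of $yx^j$ in $\Psi$ is $c(p(\mu))$, for a polynomial $c$ of degree at most $2j+2$.
Since $p'(0)\ne0$, the known Taylor coefficients in $\mu$ determine $c$ through a triangular rational system.

Both $A$ and $S$ annihilate configurations without a head. Expanding at $p=0$ therefore gives
\[
c'(0)=\lim_N\frac{\Tr(\Pi SA^j)}{N\,j!\,|Q|\,|\Gamma|^N}.
\]
This is zero if there is no accepting run of length $j$.
If there is one, start it at any cell at distance more than $j$ from the ends. It contributes to the trace whenever the at most $j+1$ visited cells initially hold their final contents, so $c'(0)>0$.
Thus $c'(0)>0$ exactly when $1^k$ is in the language.
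\end{proof}

\section{Conclusions}

A polynomial of degree $T$ in a lattice Hamiltonian has exponentially many local monomials, but evaluating it does not require listing them.
For learning from the expectation values of the terms, and for the corresponding forward problems, $L$ bits cost $\exp(L^{D/(D+1)+o(1)})$, apart from the dependence on the system size in Theorem \ref{thm:upper}.
Under ETH and for a large enough constant range, no choice of expansion or relaxation, Chebyshev or otherwise, improves this exponent.
In particular, time $\poly(n,\log(1/\eps))$, which is available for classical chains, is unavailable for quantum chains at every fixed temperature unless $\#\mathsf P\subseteq\mathsf{FP}$.

Our bounds leave a gap of logarithmic factors in the exponent, and we have not tracked the dependence on $\beta$.
We also do not know whether the lower bound holds for nearest-neighbour qubit models, or for a learner that is given marginals much larger than the supports of the terms.

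\begin{thebibliography}{99}\small
\bibitem{aaks} A. Anshu, S. Arunachalam, T. Kuwahara, and M. Soleimanifar, ``Sample-efficient learning of interacting quantum systems,'' \emph{Nature Physics}, vol. 17, 2021.
\bibitem{hkt} J. Haah, R. Kothari, and E. Tang, ``Optimal learning of quantum Hamiltonians from high-temperature Gibbs states,'' arXiv:2108.04842.
\bibitem{can} C.-F. Chen, A. Anshu, and Q. T. Nguyen, ``Learning quantum Gibbs states locally and efficiently,'' arXiv:2504.02706.
\bibitem{yang} T.-H. Yang, ``Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test,'' arXiv:2611.01520.
\bibitem{blmt} A. Bakshi, A. Liu, A. Moitra, and E. Tang, ``Learning quantum Hamiltonians at any temperature in polynomial time,'' arXiv:2310.02243.
\bibitem{nar} S. Narayanan, ``Improved algorithms for learning quantum Hamiltonians, via flat polynomials,'' arXiv:2407.04540.
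\bibitem{wm} A. Wodecki and J. Marecek, ``Learning quantum Hamiltonians at any temperature in polynomial time with Chebyshev and bit complexity,'' arXiv:2402.05552.
\bibitem{kaa} T. Kuwahara, \'A. M. Alhambra, and A. Anshu, ``Improved thermal area law and quasi-linear time algorithm for quantum Gibbs states,'' \emph{Phys. Rev. X}, vol. 11, 011047, 2021.
\bibitem{ffs} H. Fawzi, O. Fawzi, and S. O. Scalet, ``A subpolynomial-time algorithm for the free energy of one-dimensional quantum systems in the thermodynamic limit,'' arXiv:2209.14989.
\bibitem{kg} L. Kim and L. P. Garc\'ia-Pintos, ``Optimal learning of quantum spin chains at any temperature,'' arXiv:2612.29316.
\bibitem{hms} A. W. Harrow, S. Mehraban, and M. Soleimanifar, ``Classical algorithms, correlation decay, and complex zeros of partition functions of quantum many-body systems,'' in \emph{STOC}, 2020.
\bibitem{mh} R. L. Mann and T. Helmuth, ``Efficient algorithms for approximating quantum partition functions,'' \emph{J. Math. Phys.}, vol. 62, 2021.
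\bibitem{tw} ``Classical algorithms for quantum many-body systems in equilibrium,'' arXiv:2612.15446.
\bibitem{wa} D. S. Wild and \'A. M. Alhambra, ``Classical simulation of short-time quantum dynamics,'' \emph{PRX Quantum}, vol. 4, 2023.
\bibitem{mylz} B. T. McDonough, C. Yin, A. Lucas, and C. Zhang, ``Lieb--Robinson bounds with exponential-in-volume tails,'' 2025.
\bibitem{aklv} I. Arad, A. Kitaev, Z. Landau, and U. Vazirani, ``An area law and sub-exponential algorithm for 1D systems,'' arXiv:1301.1162.
\bibitem{baker} B. S. Baker, ``Approximation algorithms for NP-complete problems on planar graphs,'' \emph{J. ACM}, vol. 41, 1994.
\bibitem{lt} R. J. Lipton and R. E. Tarjan, ``Applications of a planar separator theorem,'' \emph{SIAM J. Comput.}, vol. 9, 1980.
\bibitem{zb} S. Zbarsky, ``Asymptotically faster algorithm for counting self-avoiding walks and self-avoiding polygons,'' \emph{J. Phys. A}, vol. 52, 2019.
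\bibitem{val} L. G. Valiant, ``The complexity of enumeration and reliability problems,'' \emph{SIAM J. Comput.}, vol. 8, 1979.
\bibitem{gi} D. Gottesman and S. Irani, ``The quantum and classical complexity of translationally invariant tiling and Hamiltonian problems,'' \emph{Theory of Computing}, vol. 9, 2013.
\bibitem{bfs} B. Brown, S. T. Flammia, and N. Schuch, ``Computational difficulty of computing the density of states,'' \emph{Phys. Rev. Lett.}, vol. 107, 2011.
\bibitem{kp} R. Koteck\'y and D. Preiss, ``Cluster expansion for abstract polymer models,'' \emph{Commun. Math. Phys.}, vol. 103, 1986.
\bibitem{jw} Z. Ji and W. Wang, ``Volume-independent strong convexity of quantum log-partition functions,'' arXiv:2612.44463.
\bibitem{bc} T. Bergamaschi and C.-F. Chen, ``Quantum spin chains thermalize at all temperatures,'' 2025. Conference version in \emph{STOC}, pp. 835--844, 2026.
\bibitem{has} M. B. Hastings, ``Quantum belief propagation: An algorithm for thermal quantum systems,'' \emph{Phys. Rev. B}, vol. 76, 201102, 2007.
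\bibitem{bar} A. Barvinok, \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.
\bibitem{book} R. V. Book, ``Tally languages and complexity classes,'' \emph{Information and Control}, vol. 26, 1974.
\end{thebibliography}

\end{document}
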